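\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\let\eps=\varepsilon
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\Ex{\mathbb{E}}

\begin{document}
\title{Randomized cross interpolation recovers analytic functions of low tensor train rank in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a function of $d$ variables which is holomorphic and bounded by one when each variable lies in a fixed complex neighbourhood of $[0,1]$. We assume that it is uniformly within $E$ of a tensor train with ranks $r$, and that it can be evaluated at any point of the cube with error at most $E$.
We prove that a randomized cross interpolation, followed by a linear extrapolation, reads $dr^2\,\mathrm{polylog}(d/E)$ values and returns with high probability a tensor train of ranks $\cO(r\log(1/E))$ with uniform error $\cO(rE^{c/\log d})$. Nothing is assumed about pivots or condition numbers.
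The exponent is optimal up to a constant among all methods which read polynomially many values of this accuracy.
If the ranks needed for accuracy $\eps$ grow polynomially in $d$ and $\log(1/\eps)$, then so does the cost of recovery from sufficiently accurate values. This last conclusion holds also for the plain cross formula with two--side nested sets.

\noindent{\it AMS:} 15A69, 41A63, 65D05, 65Y20.
\end{abstract}

\section{Introduction}
A function of $d$ variables has $n^d$ values on a grid with $n$ nodes per direction. The \emph{tensor train} (TT) format~\cite{tt} replaces them by about $dnr^2$ parameters, where $r$ bounds the TT--ranks. When the function is given by a subroutine, these parameters are usually found by \emph{cross interpolation}~\cite{ttcross}, which reads a few adaptively chosen fibres. The method is used for high--precision integration~\cite{ds} and in quantum many--body computations~\cite{tci}. It inspects a vanishing part of the domain, and the basic question is why it should be accurate on the rest.

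Savostyanov~\cite{sav} proved that good crosses exist. Maximum--volume submatrices of the unfoldings lose at most the factor $(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)^2$ against a sufficiently small best error in the Chebyshev norm, where $\kappa$ measures their conditioning. Osinsky~\cite{osinsky} removed $\kappa$ by using truncated pseudoinverses. Bounds in the Frobenius norm are given in~\cite{qin}, and bounds for complete pivoting in~\cite{hayes}. These results either search exponentially large matrices or depend on the unknown quality of the chosen pivots. The paper~\cite{sav} ends with the expectations that random pivots repair breakdowns, that reliable cross methods are possible in high dimensions, and that they can take the place of Monte Carlo sampling. Our aim is to prove statements of this kind.

Guarantees for complete algorithms are known in special situations. Tensors of exactly low rank can be learned as multiplicity automata, given counterexamples, or else on most entries~\cite{beimel}. The mean square bound of~\cite{hnp} assumes that empirical principal subspaces are quasioptimal. Uniform recovery is understood for smooth functions of rank exactly one~\cite{bddg,nr,kr}, and even there finite smoothness may require exponentially many values~\cite{nr}. Analyticity without a rank assumption does not help either~\cite{nw}. The result closest to ours is due to Zaitseva, Malykhin and Ryutin~\cite{zmr}. They recover analytic \emph{ridge} functions on the ball to accuracy $\eps$ from values with noise $\exp(-C\log d\log(d/\eps))$.

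We show that analyticity and \emph{approximately} low TT--ranks are sufficient, with no further structure. Let $f$ be holomorphic and bounded by one when each variable is within $h$ of $[0,1]$. Let it be within $E$ of a tensor train with ranks $r$, and let its values be available with error at most $E$. From $dr^2\,\mathrm{polylog}(d/E)$ values, in expected polynomial time, we compute a tensor train $\hat f$ with ranks $\cO(r\log(1/E))$ such that, with probability $0.99$,
\begin{equation}\label{eq:intro}
 \max_{x\in[0,1]^d}|f(x)-\hat f(x)|\le C\,r\,E^{c/\log d}.
\end{equation}
Here $C$ and $c$ depend only on $h$. The order $1/\log d$ of the exponent cannot be improved by any method of polynomial cost under the same assumptions. If the ranks of $f$ grow polynomially with $d$ and with the number of correct digits, then~\eqref{eq:intro} gives uniform recovery, and hence integration, in time polynomial in $d$ and $\log(1/\eps)$. The admissible noise is of the same size as in~\cite{zmr}. To our knowledge, no uniform bound of this kind was known for a TT algorithm which has access only to function values.

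The proof uses \emph{propagation of smallness}: a bounded analytic function which is small on half of the cube is small on all of it. This cannot be applied directly to the interpolation error, because the interpolant contains inverses of almost singular matrices and may be huge at complex points. We apply it to the residual rows of a single step. Dominance of the pivot rows makes these residuals bounded combinations of slices of $f$, whatever the condition number of the pivot matrix is.

Sec.~\ref{sec:def} fixes the setting, and Sec.~\ref{sec:prop} proves the propagation inequalities.
In Sec.~\ref{sec:sweep} a single sweep with nested rows is analysed.
In Sec.~\ref{sec:tree} its exponential coefficient is removed and~\eqref{eq:intro} is proven.
Two--side nested sets are constructed in Sec.~\ref{sec:two}, and the lower bound is given in Sec.~\ref{sec:low}.
Sec.~\ref{sec:cost} derives the cost estimates and treats the test function of~\cite{sav}.

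\section{Setting and preliminaries}\label{sec:def}
Let $d\ge2$ and $r\ge1$. A tensor train with ranks at most $r$ is a product $X(x)=X_1(x_1)\cdots X_d(x_d)$ of matrices of sizes $r_{k-1}\times r_k$, where $r_0=r_d=1$ and $r_k\le r$. We write $\|\cdot\|_C$ for the largest modulus of an entry, or for the supremum over the real cube.

A \emph{prefix} of length $k$ is a tuple $u=(x_1,\dots,x_k)$, and a matching \emph{suffix} is $y=(x_{k+1},\dots,x_d)$. For finite sets $I_k$ of prefixes and $J_k$ of suffixes, $A(I_k,J_k)$ is the matrix of the values $A(u,y)$. The cross formula of~\cite{ttcross} is
\begin{equation}\label{eq:cross}
 \tilde A(x)=\prod_{k=1}^{d-1}\Big[A(I_{k-1},x_k,J_k)\,A(I_k,J_k)^{-1}\Big]\cdot A(I_{d-1},x_d),
\end{equation}
where $I_0$ and $J_d$ consist of the empty tuple. The sets are \emph{left nested} if each element of $I_k$ extends an element of $I_{k-1}$, and \emph{right nested} if each element of $J_k$ extends an element of $J_{k+1}$. We allow empty crosses. Empty determinants equal $1$, and empty sums and maxima equal $0$.

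Fix $0<h\le1$ and put $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<h\}$. Let $\cH_d$ be the class of functions which are holomorphic in $\Omega^d$, bounded there by one, and real on $[0,1]^d$. The letters $C,c$ and the symbol $\cO$ denote positive constants which depend only on $h$, unless stated otherwise. Our standing assumption is
\begin{equation}\label{eq:ass}
 f\in\cH_d,\qquad \|f-X\|_C\le E,\qquad \|f-A\|_C\le E,\qquad L=\log(1/E)\ge1,
\end{equation}
where $X$ is an unknown tensor train with ranks at most $r$, and $A$ is a Borel function on $[0,1]^d$. The algorithms know $h,r,E$ and a failure probability $0<\eta\le1/2$. They may evaluate $A$ at any point, and they use exact real arithmetic.

For $0<\gamma\le1$ let $\Xi$ be the set of $n$ Chebyshev extreme points of $[0,\gamma]$, with Lagrange polynomials $\ell_\xi$. We take the least $n\ge2$ with $4h^{-1}(1+h)^{1-n}\le E$, so that $n=\cO(L)$. The Bernstein ellipse of $[0,\gamma]$ with parameter $1+h$ lies in $\Omega$. By~\cite[Thms.~8.2 and 15.2]{atap}, for $\varphi\in\cH_1$ and $x\in[0,\gamma]$,
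\begin{equation}\label{eq:cheb}
 \Big|\varphi(x)-\sum_{\xi\in\Xi}\ell_\xi(x)\varphi(\xi)\Big|\le E,\qquad
 \sum_{\xi\in\Xi}|\ell_\xi(x)|\le\Lambda:=1+\log n .
\end{equation}

Crosses of small matrices are found by local volume maximization~\cite{maxvol} with a threshold, as in~\cite{schork}. We include the short proof.

\begin{lemma}\label{lem:search}
Let a matrix $G$ be within $\eps>0$ of a matrix of rank at most $r$ in the norm $\|\cdot\|_C$, and let $\tau\ge3(r+1)^2\eps$. In $\cO(r\log(2+r\|G\|_C/\tau))$ pivoting steps one can find a nonsingular submatrix $P=G(I,J)$ of order at most $r$ such that
\begin{equation}\label{eq:search}
 \|P^{-1}\|_C\le2/\tau,\qquad \|G(:,J)P^{-1}\|_C\le2,\qquad \|G-G(:,J)P^{-1}G(I,:)\|_C\le\tau .
\end{equation}
\end{lemma}
\begin{proof}
Start with the empty cross, and at each step take an entry which violates the first failing condition in~\eqref{eq:search}. For the first condition, delete the corresponding row and column of $P$. For the second, exchange the corresponding rows. For the third, add the row and the column of that entry. Let $p$ be the order of $P$. By Cramer's rule, deletions and exchanges more than double $|\det P|/\tau^p$. By the Schur complement formula, additions increase it.

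If $p=r+1$, then $P-N$ is singular for some $N$ with $\|N\|_C\le\eps$. Hence $1\le\|P^{-1}N\|_{\infty\to\infty}\le(r+1)^2\eps\|P^{-1}\|_C$, and the next step is a deletion. So $p\le r+1$ throughout, and $p\le r$ at the end. The quantity $|\det P|/\tau^p$ starts at $1$ and is at most $\max(1,\sqrt{r+1}\|G\|_C/\tau)^{r+1}$ by Hadamard's inequality. This bounds the number of deletions and exchanges. Additions outnumber deletions by at most $r+1$.
\end{proof}

We also use the following fact~\cite{maxvol,ak}. Every finite family of vectors contains a basis of its span in which all its members have coefficients of modulus at most $2$, and such a \emph{dominant basis} can be found in polynomial time.

\section{Propagation of smallness in higher dimensions}\label{sec:prop}
Put $q=e^{-2/h}$, and for $0<s\le1$ define
\[
 K_s=\frac{6}{qs},\qquad \theta(s)=\frac{q}{4\log K_s}\le\frac12 .
\]
The next lemma is a constructive form of the classical two--constants estimate. It combines interpolation with Blaschke products~\cite{osipenko} and the logarithmic map used in~\cite{barvinok}.

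\begin{lemma}\label{lem:ext}
Let $0<s,\tau\le1$ and $m=1+\lfloor\log(1/\tau)/(2\log K_s)\rfloor$. For any nodes $t_1<\dots<t_m$ in $[0,1)$ with gaps at least $s/(2m)$ there are explicit real weights $c_j$ such that
\begin{equation}\label{eq:ext}
 \Big|\varphi(1)-\sum_{j=1}^mc_j\tilde\varphi_j\Big|\le2\tau^{\theta(s)}
 \quad\text{whenever }\varphi\in\cH_1\text{ and }|\tilde\varphi_j-\varphi(t_j)|\le\tau .
\end{equation}
In particular, if $\varphi\in\cH_1$ and $|\varphi|\le\tau$ on a subset of $[0,1]$ of measure at least $s$, then $|\varphi(1)|\le2\tau^{\theta(s)}$.
\end{lemma}
\begin{proof}
Let $\lambda=1-q/2$ and $\chi(w)=1+\frac h2\log(1+\lambda w)$. For $|w|\le1$ we have $|\operatorname{Im}\chi|\le\pi h/4$ and $-\frac h2\log2\le\operatorname{Re}\chi\le1+\frac h2\log2$, so $\chi(w)\in\Omega$. We have $\chi(0)=1$ and $\chi(w_j)=t_j$ for $w_j=(e^{2(t_j-1)/h}-1)/\lambda$. These points satisfy
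\[
 -\lambda\le-(1-q)/\lambda\le w_j<0,\qquad |w_i-w_j|\ge2q|t_i-t_j|\ge qs|i-j|/m .
\]
Put $\Pi(w)=\prod_j(w-w_j)/(1-w_jw)$ and $c_j=-\Pi(0)/(w_j\Pi'(w_j))$. The residue theorem gives
\[
 \varphi(1)-\sum_jc_j\varphi(t_j)=\frac{\Pi(0)}{2\pi i}\oint_{|w|=1}\frac{\varphi(\chi(w))}{w\,\Pi(w)}\,dw .
\]
Since $|\Pi|=1$ on the circle, the right side is at most $\lambda^m\le e^{-qm/2}\le\tau^{\theta(s)}$ in modulus. Next,
\[
 |c_j|=(1-w_j^2)\prod_{i\ne j}\frac{|w_i|(1-w_iw_j)}{|w_i-w_j|}\le\frac{(m/(qs))^{m-1}}{(j-1)!\,(m-j)!}.
\]
Summing over $j$ and using $m^{m-1}/(m-1)!\le e^{m-1}$, we get $\sum_j|c_j|\le K_s^{m-1}\le\tau^{-1/2}$. The errors in the data therefore contribute at most $\tau^{1/2}\le\tau^{\theta(s)}$, which proves~\eqref{eq:ext}.

A set of measure at least $s$ contains suitable nodes, because the $s/(2m)$--neighbourhoods of fewer than $m$ points have total length less than $s$. Taking $\tilde\varphi_j=0$ gives the last claim.
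\end{proof}

Our algorithms draw suffixes from probability distributions $\nu_k$ on $[0,1]^{d-k}$, $1\le k<d$. For $0<\theta\le1/2$ we call these distributions \emph{$(\gamma,\theta)$--admissible} if every function
\begin{equation}\label{eq:slices}
 g(y)=\sum_ia_if(u_i,y),\qquad u_i\in[0,1]^k,\quad a_i\in\mathbb R,\quad\sum_i|a_i|\le1,
\end{equation}
satisfies, for every $\tau>0$,
\begin{equation}\label{eq:adm}
 \nu_k\{y:|g(y)|\le\tau\}\ge\tfrac12\quad\Longrightarrow\quad|g|\le2\tau^\theta\ \text{ on }[0,\gamma]^{d-k}.
\end{equation}

\begin{lemma}\label{lem:adm}
Let $f\in\cH_d$. Let $\zeta$ be uniform on $[0,1]^{d-k}$, and let $t$ be uniform on $[0,1/2]$ and independent of $\zeta$.
\begin{enumerate}
\item[(a)] The distributions of $\zeta$ are admissible with $\gamma=1$ and $\theta=\theta(1/(16d))\ge c/\log d$.
\item[(b)] The distributions of $(1-t)\zeta$ are admissible with $\gamma=1/(4d)$ and $\theta=\theta(1/8)$.
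\end{enumerate}
\end{lemma}
\begin{proof}
We reduce to a line, as in the multivariate Remez inequality~\cite{bg}. The function $g$ belongs to $\cH_{d-k}$, so we may assume $\tau\le1$. Let $S=\{|g|\le\tau\}\subset[0,1]^{d-k}$, and fix $y\in[0,\gamma]^{d-k}$. For each $\zeta$, the function $\varphi_\zeta(t)=g(ty+(1-t)\zeta)$ belongs to $\cH_1$, since $|y_j-\zeta_j|\le1$. Also $\varphi_\zeta(1)=g(y)$.

(a) For fixed $t\le1/(4d)$, the point $ty+(1-t)\zeta$ is uniform on a subcube of volume at least $3/4$. It therefore lies in $S$ with probability at least $1/4$. By Fubini's theorem, for some $\zeta$ we have $|\varphi_\zeta|\le\tau$ on a set of measure at least $1/(16d)$. Lemma~\ref{lem:ext} applies.

(b) For fixed $t\le1/2$, the points $(1-t)\zeta$ and $ty+(1-t)\zeta$ are uniform on two equal cubes which share at least the fraction $(1-\gamma)^d\ge3/4$ of their volume. Averaging over $t$, we see that the second point lies in $S$ with probability at least $1/2-1/4$. Hence for some $\zeta$ we have $|\varphi_\zeta|\le\tau$ on a set of measure at least $1/8$, and Lemma~\ref{lem:ext} applies again.
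\end{proof}

\section{Nested rows from random columns}\label{sec:sweep}
Fix $(\gamma,\theta)$--admissible distributions and put
\[
 M=\lceil3r\log(22n)+3\log(2d/\eta)\rceil,\qquad \delta=20\,r^{3/2}\Lambda E^\theta .
\]

\begin{alg}[One step]\label{alg:step}
The input is an index $k$ and a set $I$ of at most $r$ prefixes of length $k-1$. If $k=d$, return the column $W_u(x_d)=\sum_{\xi\in\Xi}\ell_\xi(x_d)A(u,\xi)$, $u\in I$. Otherwise proceed as follows.
\begin{enumerate}
\item Draw $M$ independent suffixes from $\nu_k$. Evaluate the matrix $G$ of values of $A$ with these columns and with rows $I\times\Xi$.
\item Apply Lemma~\ref{lem:search} with $\eps=2E$ and $\tau=6(r+1)^2E$. It gives a cross $(I',J)$ and the matrix $B=G(:,J)\,G(I',J)^{-1}$.
\item Return $I'$ and the core $W_{uv}(x_k)=\sum_{\xi\in\Xi}\ell_\xi(x_k)B_{(u,\xi),v}$, where $u\in I$, $v\in I'$.
\end{enumerate}
\end{alg}

The \emph{residual} of the step is the column
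\begin{equation}\label{eq:res}
 R(x_k,y)=f(I,x_k,y)-W(x_k)f(I',y),
\end{equation}
where for $k=d$ the factor $f(I',y)$ means $1$. We call the step \emph{successful} if all entries of $R$ are bounded by $\delta$ on $[0,\gamma]^{d-k+1}$.

\begin{lemma}\label{lem:step}
Under~\eqref{eq:ass}, for every input the step is successful with probability at least $1-\eta/(2d)$. For $k<d$ and $x_k\in[0,\gamma]$, the absolute row sums of $W(x_k)$ are at most $2r\Lambda$.
\end{lemma}
\begin{proof}
For $k=d$ the residual is at most $E+\Lambda E\le\delta$ by~\eqref{eq:cheb}. Let $k<d$. The bound on the row sums follows from $\|B\|_C\le2$ and~\eqref{eq:cheb}.

We use the sample compression argument of~\cite{lw}. Fix $p\le r$ rows $I'$ and $p$ of the $M$ column positions. The suffixes in these positions determine the matrix $B$, if the intersection is nonsingular. They also determine the set
\[
 S=\{y:\ \|A(I\times\Xi,y)-B\,A(I',y)\|_C\le\tau\}.
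\]
The search can stop at this cross only if the other $M-p$ suffixes lie in $S$. When $\nu_k(S)<1/2$, this has conditional probability at most $2^{p-M}$. Using $\binom Mp\le4^p(5/4)^M$ and $\sum_{p\le r}\binom{nr}p\le(en)^r$, we bound the probability that the final cross has $\nu_k(S)<1/2$ by
\[
 \sum_{p\le r}\binom{nr}p\binom Mp2^{p-M}\le(8en)^r(5/8)^M\le\frac{\eta}{2d}.
\]

Suppose that $\nu_k(S)\ge1/2$. For a row $w\in I\times\Xi$ put $g_w(y)=f(w,y)-\sum_{v\in I'}B_{wv}f(v,y)$. The function $g_w/(2r+1)$ has the form~\eqref{eq:slices}. On $S$ it is bounded by $\tau/(2r+1)+E\le9rE$. By~\eqref{eq:adm}, on $[0,\gamma]^{d-k}$ we have
\[
 |g_w|\le2(2r+1)(9rE)^\theta\le18r^{3/2}E^\theta .
\]
Finally,
\[
 R_u(x_k,y)=\Big[f(u,x_k,y)-\sum_\xi\ell_\xi(x_k)f(u,\xi,y)\Big]+\sum_\xi\ell_\xi(x_k)\,g_{(u,\xi)}(y),
\]
and~\eqref{eq:cheb} gives $|R_u|\le E+18r^{3/2}\Lambda E^\theta\le\delta$.
\end{proof}

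A \emph{sweep} runs Alg.~\ref{alg:step} for $k=1,\dots,d$, starting from $I_0$ and passing each output set $I_k$ to the next step. It returns $\tilde f=W_1\cdots W_d$. On the grid $\Xi^d$ this is exactly formula~\eqref{eq:cross} with left nested sets. It is the first half--sweep of the algorithm of~\cite{ttcross} with random initial columns and with rank control. The number of values it reads is at most
\begin{equation}\label{eq:count}
 dnrM=\cO\big(drL\,[\,r\log(2L)+\log(d/\eta)\,]\big).
\end{equation}

\begin{theorem}\label{thm:sweep}
Assume~\eqref{eq:ass}, and let the distributions be $(1,\theta)$--admissible; uniform distributions give $\theta\ge c/\log d$. The sweep takes time polynomial in $d,r,L,\log(1/\eta)$ and returns a tensor train with ranks at most $r$. With probability at least $1-\eta$,
\begin{equation}\label{eq:sweep}
 \|f-\tilde f\|_C\le10\,(2r\Lambda)^{d+1}E^\theta .
\end{equation}
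\end{theorem}
\begin{proof}
Since $\|G\|_C\le2$, each search makes $\cO(rL)$ steps on a matrix of size at most $nr\times M$. This bounds the time. By Lemma~\ref{lem:step}, all steps are successful with probability at least $1-\eta/2$. The identities~\eqref{eq:res} telescope to
\begin{equation}\label{eq:tele}
 f-\tilde f=\sum_{k=1}^dW_1\cdots W_{k-1}R_k .
\end{equation}
The error is therefore at most $\delta\sum_k(2r\Lambda)^{k-1}\le2\delta(2r\Lambda)^{d-1}$, which implies~\eqref{eq:sweep}.
\end{proof}

\begin{remark}
The coefficient in~\eqref{eq:sweep} is exponential in $d$, like the one in~\cite[Thm.~2]{sav}. It is compensated by $\cO(d\log d\log(2r\Lambda))$ more digits in $E$. If the ranks grow polynomially with the number of digits, this costs only a polynomial amount of work. The next section reduces the precision needed to a polylogarithm of $d$.
\end{remark}

\section{Resampling on the balanced dimension tree}\label{sec:tree}
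We follow the balanced tree of~\cite[Thm.~1]{sav}, but choose the rows at its inner nodes from the part of the train which is already computed. This requires no new values of the function.

Consider a block of variables $x=(x_{a+1},\dots,x_b)$, a set $I$ of prefixes of length $a$, and a set $I'$ of prefixes of length $b$, each with at most $r$ elements. For a product $W(x)$ of polynomial cores, with rows $I$ and columns $I'$, we extend~\eqref{eq:res} to
\[
 R(x,y)=f(I,x,y)-W(x)f(I',y).
\]
The norm $\|\cdot\|_2$ sums the squares over discrete indices and averages them over $[0,\gamma]$ in each continuous variable.

The columns of $W$ are functions of $z=(u,x)\in I\times[0,\gamma]^{b-a}$. This set carries the corresponding product measure, of total mass at most $r$. Let $U=(U_1,\dots,U_p)$, $p\le r$, be an orthonormal basis of their span. To \emph{resample} $W$, we draw $Z=(z_1,\dots,z_p)$ with density $(\det U(Z))^2/p!$, replace $I'$ by the set of prefixes $Z$, and replace $W$ by
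\[
 W^\star=U\,U(Z)^{-1}.
\]
This only multiplies the last core by a constant matrix. The density and the variance computation below go back to Ermakov and Zolotukhin~\cite{ez}; see~\cite{ck} for their use in matrix cross approximation.

\begin{lemma}\label{lem:vol}
Let $b<d$, and let $R^\star$ be the residual after resampling. Then
\[
 \Ex\|R^\star\|_2^2\le(r+1)\|R\|_2^2,\qquad \Ex\|W^\star\|_2^2\le r^2 .
\]
Resampling takes expected time polynomial in $d,n,r$.
\end{lemma}
\begin{proof}
If $p=0$, then $R^\star=R$ and $W^\star$ is empty. Let $p\ge1$. Andr\'eief's identity states that $\int(\det[V_j(z_i)])^2\,dZ/p!$ is the Gram determinant of $V_1,\dots,V_p$. In particular, the density integrates to one.

Fix $y$. The map $g\mapsto W^\star g(Z)$ reproduces the span of $U$, which contains $Wf(I',y)$. Let $g$ be the component of $R(\cdot,y)$ orthogonal to this span. Then $R^\star(\cdot,y)=g-U\alpha$ with $\alpha=U(Z)^{-1}g(Z)$. By Cramer's rule, $\alpha_j\det U(Z)$ is the determinant in which $U_j$ is replaced by $g$. So $\Ex\alpha_j^2\le\|g\|_2^2$, and $\Ex\|R^\star(\cdot,y)\|_2^2\le(p+1)\|R(\cdot,y)\|_2^2$. Averaging over $y$ gives the first bound.

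Next, $\|W^\star\|_2$ is the Frobenius norm of $U(Z)^{-1}$. An entry of this matrix is a minor of order $p-1$ divided by $\pm\det U(Z)$. The minor does not depend on one of the points, which ranges over a set of mass at most $r$. The mean square of the entry is thus at most $r(p-1)!/p!=r/p$. There are $p^2$ entries, which gives the second bound.

The points can be drawn in turn~\cite{hkpv}. The density of $z_{i+1}$ is proportional to the squared length of the projection of $U(z)$ orthogonally to $U(z_1),\dots,U(z_i)$. This is a sum of squares of tensor trains, so its marginals are found by contracting the cores, and the coordinates can be drawn one at a time. Each univariate density is a sum of squares of polynomials of degree less than $n$. By the Legendre expansion it is at most $n^2$ times the uniform density, so rejection sampling takes $n^2$ trials on average.
\end{proof}

\begin{alg}[Interpolation of a block]\label{alg:tree}
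The input is a block $(a,b]$ and a set $I$ of prefixes of length $a$. If $b=a+1$, run Alg.~\ref{alg:step} with $k=b$. Otherwise let $k=\lfloor(a+b)/2\rfloor$ and proceed as follows.
\begin{enumerate}
\item Interpolate the block $(a,k]$ with input $I$. Resample the result to obtain $W^\star$ and $Z$.
\item Interpolate the block $(k,b]$ with input $Z$ to obtain $W'$ and $I'$.
\item Return $W^\star W'$ and $I'$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:l2}
Assume~\eqref{eq:ass}, and let the distributions be $(\gamma,\theta)$--admissible. For the block $(0,d]$ with input $I_0$, Alg.~\ref{alg:tree} reads at most~\eqref{eq:count} values, takes expected time polynomial in $d,r,L,\log(1/\eta)$, and returns a tensor train $\tilde f$ with ranks at most $r$. With probability at least $1-\eta$, its root mean square error on $[0,\gamma]^d$ satisfies
\begin{equation}\label{eq:l2}
 \|f-\tilde f\|_2\le\Delta:=8\,\eta^{-1/2}\Lambda\,(2r+1)^{\lceil\log_2d\rceil+2}E^\theta .
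\end{equation}
\end{theorem}
\begin{proof}
There are $d$ calls of Alg.~\ref{alg:step} and $d-1$ resamplings, which gives the cost. For a block, let $\mathbf 1$ be the indicator that all steps inside it are successful. We claim that, for every block of length at most $2^l$ and every input set,
\[
 \big(\Ex\,\mathbf 1\|R\|_2^2\big)^{1/2}\le e_l:=(2r+1)^l\sqrt r\,\delta .
\]
For length one this follows from the definition of success. For a longer block, let $R_1,R_2$ and $\mathbf 1_1,\mathbf 1_2$ belong to its two halves. Substitution gives $R=R_1^\star+W^\star R_2$, and the Cauchy--Schwarz inequality gives
\[
 \mathbf 1\|R\|_2\le\mathbf 1_1\|R_1^\star\|_2+\|W^\star\|_2\,\mathbf 1_2\|R_2\|_2 .
\]
For the first term, condition on the run of the left half and apply Lemma~\ref{lem:vol}. Its root mean square is at most $\sqrt{r+1}\,e_{l-1}$. For the second term, condition on everything up to and including $Z$, apply the induction hypothesis, and then use Lemma~\ref{lem:vol}. Its root mean square is at most $re_{l-1}$. Since $\sqrt{r+1}+r\le2r+1$, the claim follows.

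At the root $R=f-\tilde f$ and $l=\lceil\log_2d\rceil$. Some step fails with probability at most $\eta/2$. By Markov's inequality, $\mathbf 1\|R\|_2>\sqrt{2/\eta}\,e_l$ with probability at most $\eta/2$. Finally, $\sqrt{2/\eta}\,e_l\le\Delta$.
\end{proof}

\begin{remark}
With uniform suffixes and $\gamma=1$, the bound~\eqref{eq:l2} controls the error of the integral over the whole cube. One could instead choose $Z$ to maximize $|\det U(Z)|$. Then all entries of $W^\star$ are at most one, and $\|R^\star\|_C\le(r+1)\|R\|_C$. When all steps are successful, the same recursion gives $\|f-\tilde f\|_C\le(2r+1)^{\lceil\log_2d\rceil}\delta$ at ranks $r$. This reads no more values, but we do not know how to do it in polynomial time.
\end{remark}

To obtain a uniform bound in polynomial time, we interpolate on a small cube at the origin, average over slightly smaller cubes, and extrapolate. The averaging acts on each core separately, and the extrapolation is linear, so the TT format is preserved.

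\begin{theorem}\label{thm:main}
Assume~\eqref{eq:ass}. From at most~\eqref{eq:count} values of $A$, in expected time polynomial in $d,r,L,\log(1/\eta)$, one can compute a tensor train $\hat f$ with polynomial cores and ranks at most $r(1+L/\log d)$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:main}
 \|f-\hat f\|_C\le C\,r\,\eta^{-1}E^{c/\log d}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Thm.~\ref{thm:l2} with the distributions of Lemma~\ref{lem:adm}(b). Thus $\gamma=1/(4d)$, and $\theta_0=\theta(1/8)$ does not depend on $d$. Suppose that~\eqref{eq:l2} holds. Put $s=\gamma/d$, let $\zeta$ be uniform on $[0,\gamma-s]^d$, and define
\[
 (S_tg)(x)=\Ex_\zeta\,g\big(tx+(1-t)\zeta\big),\qquad x\in[0,1]^d .
\]
For $0\le t\le s$, the point $tx+(1-t)\zeta$ is uniform on a subcube of $[0,\gamma]^d$ with side at least $\gamma(1-1/d)^2$. Its density relative to the uniform distribution on $[0,\gamma]^d$ is at most $(1-1/d)^{-2d}\le16$. By the Cauchy--Schwarz inequality,
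\[
 \|S_tf-S_t\tilde f\|_C\le4\Delta\qquad(0\le t\le s).
\]
For each $x$, the function $t\mapsto(S_tf)(x)$ belongs to $\cH_1$ and equals $f(x)$ at $t=1$.

If $4\Delta\le1$, take $m$ and $c_j$ from Lemma~\ref{lem:ext} with $\tau=4\Delta$ and $t_j=(j-1)s/m$, and put
\[
 \hat f=\sum_{j=1}^mc_j\,S_{t_j}\tilde f .
\]
Otherwise put $\hat f=0$. In both cases $\|f-\hat f\|_C\le2(4\Delta)^{\theta_1}$, where
\[
 \theta_1=\theta(s)=\frac{q}{4\log(24d^2/q)}\ge\frac{c}{\log d}.
\]
We have $(\lceil\log_2d\rceil+2)\theta_1\le1$. Also $\Lambda E^{\theta_0}\le CE^{\theta_0/2}$, since $\Lambda=\cO(\log(2L))$. Hence the error is at most $C(2r+1)\eta^{-1}E^{\theta_0\theta_1/2}$, which is~\eqref{eq:main}.

The coordinates of $\zeta$ are independent, so $S_t\tilde f$ is obtained by averaging each polynomial core of $\tilde f$. Its ranks are at most $r$, and those of $\hat f$ are at most $mr$. Since $4\Delta\ge E$ and $K_s\ge d$, we have $m\le1+L/\log d$.
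\end{proof}

\section{Two--side nested sets}\label{sec:two}
If the sets are both left and right nested, formula~\eqref{eq:cross} is exact on every entry which it uses~\cite[Thm.~4]{sav}. No accuracy estimate for such sets is given there. We show that any approximating tensor train can be converted into a cross of this kind. The coefficient is large, but it involves no condition numbers, and its logarithm is polynomial in $d$ and $\log r$. Analyticity is not used in the conversion.

\begin{theorem}\label{thm:two}
Let $A$ be any tensor on $\Xi^d$. Let $X$ be a given tensor train with ranks at most $r$ and $\|A-X\|_C\le\eps$, where $\eps>0$ is known. From $\cO(dnr^2)$ entries of $A$, in time polynomial in $d,n,r$ and $\log(2+\|A\|_C/\eps)$, one can find two--side nested sets with $\#I_k=\#J_k\le r$ and nonsingular $A(I_k,J_k)$, for which~\eqref{eq:cross} satisfies
\[
 \|A-\tilde A\|_C\le(4r)^{2d^2}\eps .
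\]
\end{theorem}
\begin{proof}
Put $K=(4r)^{2d}$, $D=(2r)^{d-1}$, $\Gamma=(4r)^{d-1}$ and $\tau_k=K^{d-k}\eps$. Note that
\begin{equation}\label{eq:const}
 6r^2D\Gamma=\tfrac34\,2^{-d}K\le K/(2d)\le K/4 .
\end{equation}

\emph{Test columns.} Let $V_k(y)=X_{k+1}(y_{k+1})\cdots X_d(y_d)$, and let $Y_d$ consist of the empty tuple. For $k=d-1,\dots,1$, choose $Y_k\subset\Xi\times Y_{k+1}$ to index a dominant basis among the vectors $V_k(y)$, $y\in\Xi\times Y_{k+1}$. By induction, every $V_k(y)$ is a combination of the vectors indexed by $Y_k$, with absolute sum of coefficients at most $(2r)^{d-k}\le D$.

\emph{Left sets.} For $k=1,\dots,d-1$, apply Lemma~\ref{lem:search} to $A(I_{k-1}\times\Xi,Y_k)$ with threshold $\tau_k$. This gives $I_k\subset I_{k-1}\times\Xi$ and a coefficient matrix $B_k$ with entries at most $2$ in modulus. Put
\[
 \rho_k(y)=A(I_{k-1}\times\Xi,y)-B_kA(I_k,y).
\]
Replacing $A$ by $X$ changes $\rho_k$ by at most $(2r+1)\eps\le\tau_k$. The result is linear in $V_k(y)$, and it is at most $2\tau_k$ on $Y_k$. Together with the first bound in~\eqref{eq:search}, this gives
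\begin{equation}\label{eq:rho}
 \|\rho_k\|_C\le3D\tau_k,\qquad \|a\|_1\le\frac{2r^2}{\tau_k}\,\|aA(I_k,\cdot)\|_C\quad\text{for every row vector }a .
\end{equation}

\emph{Right sets.} For $k=d-1,\dots,1$ we construct $J_k\subset\Xi\times J_{k+1}$ with $\#J_k=\#I_k$ such that every $g=aA(I_k,\cdot)$ satisfies
\begin{equation}\label{eq:norming}
 \|g\|_C\le(4r)^{d-k}\max_{J_k}|g| .
\end{equation}
Let $\mu$ be the maximum of $|g|$ on $\Xi\times J_{k+1}$. We first show that $\|g\|_C\le2(4r)^{d-k-1}\mu$. This is trivial for $k=d-1$. For $k<d-1$, by~\eqref{eq:rho} each slice $g(\xi,\cdot)$ differs from a combination of the rows $A(I_{k+1},\cdot)$ by at most $3D\tau_{k+1}\|a\|_1\le\beta\|g\|_C$, where $\beta=6r^2D/K$. Applying~\eqref{eq:norming} at level $k+1$ to that combination, we get
\[
 \|g\|_C\le(4r)^{d-k-1}(\mu+\beta\|g\|_C)+\beta\|g\|_C\le(4r)^{d-k-1}\mu+\tfrac12\|g\|_C
\]
by~\eqref{eq:const}, as required. With~\eqref{eq:rho}, this shows that $A(I_k,\Xi\times J_{k+1})$ has independent rows. Let $J_k$ be a dominant basis of its columns. Then $P_k=A(I_k,J_k)$ is square and nonsingular, and $\mu\le2r\max_{J_k}|g|$. This proves~\eqref{eq:norming}.

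\emph{Accuracy.} The $k$--th factor in~\eqref{eq:cross} is $W_k=B_k+\rho_k(J_k)P_k^{-1}$. Let $a$ be a row of the second term. The function $g=aA(I_k,\cdot)$ agrees on $J_k$ with a row of $\rho_k$. By~\eqref{eq:const}--\eqref{eq:norming}, $\|g\|_C\le3D\Gamma\tau_k$ and $\|a\|_1\le K/4$. Hence the absolute row sums of $W_k$ are at most $K$, and
\[
 \|A(I_{k-1}\times\Xi,\cdot)-W_kA(I_k,\cdot)\|_C\le6D\Gamma\tau_k\le K\tau_k/(2d).
\]
Telescoping as in~\eqref{eq:tele} gives $\|A-\tilde A\|_C\le\sum_{k<d}K^{k}\tau_k/(2d)\le K^d\eps$.
\end{proof}

Under~\eqref{eq:ass} we take for $X$ the output of Thm.~\ref{thm:sweep}, with $\eps=E+10(2r\Lambda)^{d+1}E^\theta$. We extend $\tilde A$ from the grid to the cube by polynomial interpolation in each variable. By~\eqref{eq:cheb}, with probability at least $1-\eta$ the resulting two--side nested interpolant satisfies
\begin{equation}\label{eq:twof}
 \|f-\tilde A\|_C\le d\Lambda^{d-1}E+\Lambda^d\big(E+(4r)^{2d^2}\eps\big)\le(2r\Lambda)^{Cd^2}E^\theta .
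\end{equation}

\section{Optimality of the exponent}\label{sec:low}
The existence theorems of~\cite{sav,osinsky} are linear in $E$, while our bounds contain a small power of $E$. This loss is unavoidable for a method which has to find its own pivots from inexact values. The proof uses the familiar device of a hidden ridge direction, cf.~\cite{zmr}.

\begin{theorem}\label{thm:low}
Let $L=\log(1/E)\ge1$ and $r\ge2+4L/\log d$. Consider any adaptive randomized method which reads at most $\frac16e^{\sqrt d/2}$ values of $A$ and returns a function $\hat f$ of any form. There are $f$ and $A$ satisfying~\eqref{eq:ass}, with $f=X$, such that with probability at least $1/3$
\[
 \|f-\hat f\|_C\ge\tfrac13E^{5/\log d}.
\]
\end{theorem}
\begin{proof}
Let $m=\lceil4L/\log d\rceil$. For $\sigma\in\{\pm1\}^d$ put
\[
 l_\sigma(x)=\frac1d\sum_{k=1}^d\sigma_k(2x_k-1),\qquad f_\sigma=(l_\sigma/3)^m .
\]
Since $|2z-1|\le3$ in $\Omega$, we have $\pm f_\sigma\in\cH_d$. By the binomial formula the TT--ranks of $f_\sigma$ are at most $m+1\le r$. Also $\|f_\sigma\|_C=3^{-m}\ge\frac13E^{5/\log d}$. For $f=\pm f_\sigma$, let $A=0$ where $|f|\le E$, and $A=f$ elsewhere. Then $A(x)=0$ whenever $|l_\sigma(x)|\le d^{-1/4}$.

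Choose $\sigma$ and the sign at random. Fix the random seed of the method, and consider the points it reads when all answers are zero. By Hoeffding's inequality, each of them has $|l_\sigma|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. So with probability at least $2/3$ the method sees only zeros for both $f_\sigma$ and $-f_\sigma$. Its output is then the same for both, and is at distance at least $3^{-m}$ from one of them. The overall probability of such an error is at least $1/3$, and hence this holds for some fixed $\sigma$ and sign.
\end{proof}

Take $L=d^3$ and the least admissible $r$. For large $d$, every method of cost polynomial in $d,r,L$ falls under Thm.~\ref{thm:low}. Suppose that it guarantees the error $\exp(\cO(d^2\log d))E^\theta$ with probability greater than $2/3$. Then $\theta\le(5+o(1))/\log d$. Thus the order of the exponent is optimal in~\eqref{eq:main}, and also in~\eqref{eq:sweep} and~\eqref{eq:twof} with uniform suffixes.

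\section{Cost estimates and the standard test}\label{sec:cost}
\subsection{Polynomial cost}
\begin{theorem}\label{thm:cost}
Let $f\in\cH_d$ and $\alpha\ge1$. Suppose that for every $L\ge1$ the function $f$ is within $e^{-L}$ of a tensor train with ranks at most $\alpha(dL)^\alpha$. Let $0<\eps,\eta\le1/2$ and $T=\log(d/(\eps\eta))$. There is $C'=C'(h,\alpha)$ such that, from values with error at most $e^{-L}$, the uniform accuracy $\eps$ is reached with probability at least $1-\eta$
\begin{enumerate}
\item[(a)] by the method of Thm.~\ref{thm:main}, with $L=C'T\log d$;
\item[(b)] by a single sweep with uniform suffixes, with $L=C'dT\log d$;
\item[(c)] by the two--side nested interpolant~\eqref{eq:twof}, with $L=C'd^2T\log d$.
\end{enumerate}
In each case the number of values and the expected time are polynomial in $d$ and $T$.
\end{theorem}
\begin{proof}
Take $r=\lfloor\alpha(dL)^\alpha\rfloor$, and let $j=0,1,2$ in the three cases. By~\eqref{eq:main}, \eqref{eq:sweep} and~\eqref{eq:twof}, the logarithm of the error is at most
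\[
 Cd^j\log(2r\Lambda/\eta)-cL/\log d\le d^j\big[C''(T+\log C')-cC'T\big],
\]
where $C''$ depends only on $h$ and $\alpha$. Since $T\ge1$, this is at most $-T\le\log\eps$ for large $C'$. Both $L$ and $r$ are polynomial in $d$ and $T$.
\end{proof}

The rank hypothesis is also necessary, since a tensor train produced in polynomial time has polynomial ranks. Within $\cH_d$, therefore, polynomial compressibility and polynomial--time recovery in the TT format are equivalent. The output can be integrated exactly, core by core, so the cost of integration is polynomial in $\log(1/\eps)$, against the order $\eps^{-2}$ for Monte Carlo sampling.

If $|f|\le f_{\max}$ in $\Omega^d$, we replace $\eps$ by $\eps/f_{\max}$. A bound exponential in $d$ is thus harmless. For example, let $f=\exp\sum_kV_k(x_k,x_{k+1})$ with $V_k\in\cH_2$. Then $f_{\max}=e^{d-1}$, and interpolating each factor $e^{V_k-1}$ in one variable to accuracy $e^{-L}/(2d)$ gives ranks $\cO(L+\log d)$.

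\subsection{Functions of a sum and restricted pivoting}
The standard test in~\cite{sav} is $(i_1^2+\dots+i_d^2)^{-1/2}$. After scaling its argument from $[1,N]^d$ and multiplying by $\sqrt{d/2}$, it becomes
\[
 f(x)=F\Big(\sum_{k=1}^d\phi(x_k)\Big),\qquad F(v)=\frac{1}{\sqrt{2+2(N^2-1)v}},\qquad \phi(x)=\frac{(1+(N-1)x)^2-1}{d(N^2-1)} .
\]
Fix $N\ge2$ and take $h=1/(4N^2)$. For $z\in\Omega$, both $1+(N^2-1)z$ and $(1+(N-1)z)^2$ have real part at least $1/2$. Hence $F\in\cH_1$ and $f\in\cH_d$. Replacing $F$ by its interpolant~\eqref{eq:cheb} gives ranks $r=n=\cO(L)$. By~\eqref{eq:count} and~\eqref{eq:main}, the accuracy $\eps$ is reached from $\cO(dL^3\log L)$ values with $L=\cO(T\log d)$. This is linear in $d$ up to logarithms, and the algorithm is not told the structure of $f$.

It was observed in~\cite{sav} that pivoting in only two neighbouring variables never broke down on this test. For our sweep, such restricted pivoting is provably sufficient.

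\begin{theorem}\label{thm:local}
Assume~\eqref{eq:ass} for $f=F(\phi_1(x_1)+\dots+\phi_d(x_d))$, where $F\in\cH_1$, and the functions $\phi_k:[0,1]\to[0,1/d]$ are continuously differentiable with $|\phi_k'|\ge\omega/d>0$. Let $\nu_k$ draw $x_{k+1}$ uniformly and keep $x_{k+2},\dots,x_d$ at arbitrary fixed values. These distributions are admissible with $\gamma=1$ and $\theta=\theta(\omega/(4d))$. Hence~\eqref{eq:sweep} and~\eqref{eq:l2} hold with $\theta\ge c/\log(d/\omega)$.
\end{theorem}
\begin{proof}
A function~\eqref{eq:slices} equals $g_0(v)$, where $v=\sum_{j>k}\phi_j(y_j)$ lies in the segment $Q=[0,1-k/d]$. Here $g_0$ is holomorphic and bounded by one within distance $h$ of $Q$. By the bound on $\phi_{k+1}'$, the hypothesis of~\eqref{eq:adm} gives $|g_0|\le\tau$ on a subset of $Q$ of measure at least $\omega/(2d)$. Any point $v$ splits $Q$ into two segments, one of which contains at least half of this subset. Parametrize that segment linearly by $[0,1]$, with $1$ corresponding to $v$. Its length is at most one, so Lemma~\ref{lem:ext} applies with $s=\omega/(4d)$.
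\end{proof}

For the standard test one can take $\omega=2/(N+1)$.

\section{Conclusions and open questions}
For bounded analytic functions, the existence of an accurate tensor train implies that cross interpolation can find one. Random columns and locally dominant rows give a bound on the whole cube, and the number of values is within logarithmic factors of $dnr^2$. The price is the exponent $1/\log d$, which no method of polynomial cost avoids when the values are inexact.

Several restrictions remain. The constant $c$ is exponentially small in $1/h$, so the estimates are asymptotic and do not account for the behaviour seen in double precision. Our pivot search exchanges and deletes rows, and the purely greedy algorithms of~\cite{sav} are not covered. The coefficient in Thm.~\ref{thm:two} is sufficient for polynomial cost, but it is far from the moderate coefficient for nested sets asked for in~\cite{sav}. We also do not know whether~\eqref{eq:main} can be attained in polynomial time without increasing the ranks, or whether exact function values allow a better exponent.

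\end{document}
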